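# The Exact Price of Dynamic Averaging in Limited Memory Online Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online pairwise learning compares each new example with all earlier ones. AlQuabeh, de Vazelhes and Gu (2024) replace this history by a moving average and suggest multiple moving averages as future work. We determine how far that idea can go on non-iid streams. For the square AUC loss, the optimal regret of a learner that minimizes its loss against $k$ averages is $(1+o(1))\Gamma/(4e\ln k)$ per unit of pair weight, where $\Gamma$ bounds the total variance. The lower bound allows arbitrary data-dependent averages and holds for $k$ up to $T/\ln^6T$, where $T$ is the number of examples. A deterministic one-pass algorithm matches it, including the constant. For the hinge loss the optimal regret is $\Theta(T/\sqrt{\ln k})$. The same method shows that the optimal covariance loss of a $k$-cell partition, previously known up to a constant factor, is $(1+o(1))/(2\sqrt{e\ln k})$.

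## 1 Introduction

Losses defined on pairs of examples are the standard tool for AUC maximization and bipartite ranking. Online, the loss of round $t$ involves all $t-1$ earlier examples, so a practical learner must summarize its history. The usual summary is a buffer of sampled examples (Zhao et al. 2011; Kar et al. 2013).

AlQuabeh, de Vazelhes and Gu (2024) instead pair the new example with the average of the past in feature space, and add a corrective step on one stored example. Their Lemma 1 bounds the resulting Jensen gap by $M\Gamma/2$ per round for an $M$-smooth loss. Their conclusion proposes keeping several averages.

It is not clear in advance how much this helps. In high dimension, $k$ averages remove almost none of the total variance. However, a linear model sees only one direction at a time, and the averages can be chosen adaptively. We show that the gain is logarithmic in $k$ and compute its constant (Table 1).

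| Source | Summary | Quantity | Bound |
|---|---|---|---|
| Kar et al. (2013) | $s$ examples | regret | $O(T\sqrt{\ln T/s}+\sqrt T)$ |
| AlQuabeh et al. (2024) | one average | Jensen gap | $M\Gamma/2$ |
| Boedihardjo et al. (2021) | $k$ averages, offline | covariance loss | $O(\sqrt{\ln\ln k/\ln k})$, $\Omega(1/\sqrt{\ln k})$ |
| Jain et al. (2023) | $k$ averages, offline | covariance loss | $O(1/\sqrt{\ln k})$ |
| Theorem 1 | $k$ averages, online | regret per unit weight | $\sim\Gamma/(4e\ln k)$ |
| Theorem 2 | $k$ averages | covariance loss | $\sim1/(2\sqrt{e\ln k})$ |

*Table 1: Guarantees for summaries of the history. The last two rows are matching upper and lower bounds.*

The contributions are as follows.

- We find the optimal regret of learning from $k$ averages under the square loss. The lower bound persists, with a smaller constant, when a fixed share of the true loss is blended in.
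- We prove lower bounds of the optimal order for the hinge loss and for the exact Gaussian kernel.
- We find the sharp constant of the covariance loss in every Schatten $p$-norm with $p\ge2$.
- We show that a data-independent softmax rule attains the optimal order in $O(kD)$ time per round, where $D$ is the number of features.

Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem Setting

The learner receives $z_t=(x_t,y_t)$, where $y_t\in\{\pm1\}$ and $x_t\in\mathbb R^D$ is a feature vector, for example of random Fourier features. Before seeing $z_t$ it chooses $w_{t-1}$ in the unit ball $\mathbb B$. With $I_t=\{i<t:y_i\ne y_t\}$, the loss and the regret are
$$L_t(w)=\frac1{t-1}\sum_{i\in I_t}\phi\big(y_t\langle w,x_t-x_i\rangle\big),\qquad \mathcal R_T=\sum_{t=2}^TL_t(w_{t-1})-\min_{w\in\mathbb B}\sum_{t=2}^TL_t(w).$$
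The *pair weight* of round $t$ is $\pi_t=|I_t|/(t-1)$, and $\Pi_T=\sum_t\pi_t\le T$. The square loss is $\phi(s)=(1-s)^2$.

A *$k$-summary* of points $x_1,\dots,x_n$ is given by weights $\rho_{ia}\ge0$ with $\sum_{a=1}^k\rho_{ia}=1$. Its masses are $n_a=\sum_i\rho_{ia}$ and its averages are $\bar x_a=\sum_i\rho_{ia}x_i/n_a$; empty cells are ignored. Its *lost covariance* is
$$\Delta=\frac1n\sum_{i,a}\rho_{ia}(x_i-\bar x_a)(x_i-\bar x_a)^\top=\frac1n\sum_ix_ix_i^\top-\frac1n\sum_an_a\bar x_a\bar x_a^\top.\tag{1}$$

The learner keeps a $k$-summary of each class and updates it when an example of that class arrives. The update may be randomized and may use the entire past. This covers online $k$-means, merging of averages, and complete re-clustering. The summary of the class opposite to $y_t$ defines the *averaged loss*
$$\bar L_t(w)=\frac1{t-1}\sum_an_a\,\phi\big(y_t\langle w,x_t-\bar x_a\rangle\big).$$

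Throughout, $k\to\infty$ and $T\ge k\ln^6k$. All $o(\cdot)$ terms are uniform in $T$, $D$ and the stream, with the other parameters fixed.

An *averaging learner* is one whose expected regret $\mathbb E\bar{\mathcal R}_T$ on the losses $\bar L_t$ is $o(T/\ln k)$ on every stream. Projected online gradient descent (OGD) on $\bar L_t$ qualifies, since it has $\bar{\mathcal R}_T=O(\sqrt T)$. Some such condition is needed to distinguish averaging from buffering, because singleton cells could otherwise be reweighted into a sample.

We write $\|\cdot\|_p$ for Schatten norms, so $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ the operator norm. We write "avg" for an empirical mean.

### 2.1 Assumptions

**Assumption 1 (Bounded features).** Every $x_t$ lies in $\mathbb B$.

**Assumption 2 (Convexity).** The function $\phi:\mathbb R\to\mathbb R$ is convex.

**Assumption 3 (Bounded variance).** At all times, the covariance of the examples received in each class has trace at most $\Gamma\in(0,1]$.

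Assumption 1 implies Assumption 3 with $\Gamma=1$. No independence is assumed.

## 3 Methodology

We treat the choice of cells as a game. An opponent announces a mixture $Z$ of the directions in which the summary will be tested, and we reply with a partition suited to $Z$. We simulate the opponent by gradient ascent. The accumulated cells are then good in all directions at once.

A game consists of a compact convex set $\mathcal K$ of matrices and a payoff matrix $Y$ attached to each summarized set of points. We use two games.

**Covariance game.** Fix $q\in[1,2]$ and let $1/p+1/q=1$. Take $Y=\Delta$ and $\mathcal K=\{Z\succeq0:\operatorname{tr}Z^q\le1\}$. Then $\max_{Z\in\mathcal K}\langle Z,Y\rangle=\|\Delta\|_p$.

**Regret game.** For $\zeta=(w,v,b)\in\mathbb R^{2D+1}$, let $Y$ be the symmetric matrix with
$$\zeta^\top Y\zeta=2w^\top\Delta v-\operatorname{avg}_i(\langle v,x_i\rangle-b)^2.\tag{2}$$
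Let $\mathcal K$ be the convex hull of the matrices $\zeta\zeta^\top$ with $\|w\|\le1$, $\|v\|\le2$ and $|b|\le2$. The first term of (2) is the gradient bias caused by averaging. The second is the curvature of the true loss, which absorbs part of that bias.

In both games $0\in\mathcal K$, $\|Z\|_2\le9$ and $\|Y\|_2\le3$. The definitions extend to probability distributions by replacing means with expectations. Put $J=\lceil\ln^3k\rceil$.

**Lemma 1.** For every $Z\in\mathcal K$ and $c\in\mathbb B$ there is a Borel partition $\mathcal P(Z,c)$ of $\mathbb B$ into at most $k/(3J)$ cells such that every distribution on $\mathbb B$, summarized by these cells, satisfies
$$\langle Z,Y\rangle\le\kappa\big(\mathbb E\|x-c\|^2+o(1)\big).$$
Here $\kappa=(2eq\ln k)^{-1/q}$ in the covariance game and $\kappa=1/(4e\ln k)$ in the regret game.

To avoid storing $D\times D$ matrices we use Frequent Directions (Liberty 2013). For points of $\mathbb B$ with second moment matrix $P$, this deterministic one-pass sketch stores $2J$ vectors and returns $\hat P\succeq0$ with $0\preceq P-\hat P\preceq I/J$. Since $\operatorname{tr}P\le1$, we get $\|P-\hat P\|_2\le J^{-1/2}$. Using $\hat P$ in (1) and (2) therefore gives $\hat Y$ with $\|\hat Y-Y\|_2=O(J^{-1/2})$.

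> **Algorithm 1: OGD with adaptive averages**
>
> Set $w_1=0$ and $N=\lceil T/J\rceil$. For each class, set $Z=0$ and $c=0$, and open a block with cells $\mathcal P(Z,c)$. For $t=1,\dots,T$:
>
> 1. Receive $z_t$. If $t\ge2$, set $w_t=\operatorname{Proj}_{\mathbb B}\big(w_{t-1}-T^{-1/2}\nabla\bar L_t(w_{t-1})\big)$.
> 2. In the open block of class $y_t$, add $x_t$ to the sketch and to the moving average of its cell.
> 3. If that block now holds $N$ examples, close it and keep its averages. Set $Z\leftarrow\operatorname{Proj}_{\mathcal K}(Z+J^{-1/2}\hat Y)$, set $c$ to the class mean, and open a new block with cells $\mathcal P(Z,c)$.

Each example is assigned once, and each class has at most $k$ nonempty cells. Between rounds the algorithm needs only the model, the averages, their masses and $O(\ln^6k)$ sketch vectors, since these determine $Z$ and $c$. We do not claim that $\mathcal P(Z,c)$ is cheap to compute.

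## 4 Regret Analysis

**Theorem 1.** Consider the square loss under Assumptions 1 and 3.

(a) On every stream, Algorithm 1 with the regret game satisfies
$$\mathcal R_T\le\frac{\Gamma\,\Pi_T+o(T)}{4e\ln k}.$$

(b) Let $D\ge4\ln k+3$. For every averaging learner there is a fixed stream with $\Pi_T\ge T/3$ on which
$$\mathbb E\mathcal R_T\ge\frac{\Gamma\,\Pi_T-o(T)}{4e\ln k}.$$

**Remark 1.** On long streams, average regret $\varepsilon$ requires $\exp(\Omega(1/\varepsilon))$ averages. Even $T^{0.99}$ averages leave regret $\Omega(T/\ln T)$. By the bound of Kar et al. in Table 1, $O(\ln^3T)$ sampled examples already reach that order.

### 4.1 Lost Covariance and the Jensen Gap

Let $Y_t$ and $\Delta_t$ refer to the summary used in $\bar L_t$.

**Lemma 2.** In either game, Algorithm 1 satisfies
$$\sum_t\pi_t\max_{Z\in\mathcal K}\langle Z,Y_t\rangle\le\kappa\big(\Gamma\Pi_T+o(T)\big).$$

The covariance game also solves the offline problem. Define
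$$C_p(k)=\sup_X\ \inf_{\mathcal P}\ \big\|\operatorname{Cov}(X)-\operatorname{Cov}(\mathbb E[X\mid\mathcal P])\big\|_p.$$
Here $X$ ranges over random vectors in the unit ball of any dimension, and $\mathcal P$ over partitions of the ball into at most $k$ Borel sets.

**Theorem 2.** For $p\in[2,\infty]$ and $1/p+1/q=1$,
$$C_p(k)=(1+o(1))\,(2eq\ln k)^{-1/q}.$$
In particular, $C_2(k)\sim1/(2\sqrt{e\ln k})$ and $C_\infty(k)\sim1/(2e\ln k)$.

**Corollary 1.** Run Algorithm 1 with the covariance game and $q=1$. If $\phi'$ is $M$-Lipschitz, then both $\mathcal R_T$ and the total Jensen gap $\sum_t\max_{w\in\mathbb B}(L_t-\bar L_t)(w)$ are at most
$$\frac{M\Gamma\Pi_T+o(T)}{4e\ln k}.$$
If $\phi$ is Lipschitz, both are $O(T/\sqrt{\ln k})$.

Thus $k$ averages divide the one-average bound $M\Gamma/2$ by $2e\ln k$. For the square loss the gap equals $\pi_t\|\Delta_t\|_\infty$, so Theorem 2 shows that this factor is optimal. The optimal regret in Theorem 1 is half of this gap.

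A much simpler rule loses only a constant factor when $\Gamma=1$.

**Proposition 1.** Draw $g_1,\dots,g_k\sim N(0,I)$ independently and set $\rho_{ia}\propto\exp(\beta\langle g_a,x_i\rangle)$, where $\beta^2=2(1-(\ln k)^{-1/4})\ln k$. For any fixed points of $\mathbb B$,
$$\mathbb E\|\Delta\|_\infty\le\frac{1+o(1)}{2\ln k}.$$

### 4.2 Lower Bounds

**Theorem 3.** In each case below there is a fixed stream with $\Pi_T\ge T/3$ on which the stated bound holds.

(a) *Blended losses.* Take the square loss, $\lambda\in(0,1]$ and $D\ge4\ln k+3$. Suppose a learner has expected regret $o(T/\ln k)$ on the losses $\lambda\bar L_t+(1-\lambda)L_t$ for every stream. Then
$$\mathbb E\mathcal R_T\ge\frac{\lambda^2\Gamma\Pi_T-o(T)}{4e\ln k}.$$

(b) *Hinge loss.* Take $\phi(s)=(1-2s)_+$, which is the usual hinge with models of norm at most 2. Let $\Gamma=1$ and $D\ge200\ln k+4$. Every averaging learner has $\mathbb E\mathcal R_T=\Omega(T/\sqrt{\ln k})$.

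(c) *Gaussian kernel.* Take the square loss, $\Gamma=1$ and $T\ge k^{17}$. Every averaging learner has $\mathbb E\mathcal R_T=\Omega(T/\ln k)$, even when the $x_t$ are the exact features of unit vectors in $\mathbb R^{\lceil24\ln k\rceil}$ under the kernel $e^{-\|u-u'\|^2/2}$.

Theorem 1(b) is part (a) with $\lambda=1$. Parts (b) and (c) match Corollary 1 in order.

**Remark 2.** Part (a) models the corrective step of AlQuabeh et al. (2024) in the ideal case where the stored example supplies the true gradient. Their step sizes $\eta$ and $\gamma$ correspond to $\lambda=\eta/(\eta+\gamma)$. A summary with one average is also a $k$-summary, so minimizing any fixed blend gives linear regret. The proof of their sublinear bound cancels the Jensen gap against a squared gradient norm. That step needs a lower bound on the gradient, which their assumptions do not provide.

## 5 Related Work

Zhao et al. (2011) introduced sampled buffers for online AUC maximization, and Kar et al. (2013) proved all-pairs regret bounds for them. Yang et al. (2021) showed that one stored example suffices for optimal generalization on iid data. AlQuabeh, Mukhoty and Gu (2023) cluster the history but pair with a stored example from each cluster. Gao et al. (2013) store class covariances, which represent the square loss exactly. None of these methods minimizes an averaged loss, so our lower bounds do not apply to them.

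The closest mathematical work concerns $C_2(k)$. Boedihardjo, Strohmer and Vershynin (2021) introduced it for synthetic data and proved the bounds in Table 1. Jain, Sah and Sawhney (2023) removed the $\ln\ln k$ factor. Both constructions use the whole distribution and leave the constant undetermined. To our knowledge, the sharp constants and their attainment on adversarial streams are new.

Several tools are borrowed. Simulating an opponent by a no-regret algorithm is the approachability method of Blackwell (1956), in the form of Abernethy, Bartlett and Hazan (2011). Lemma 3 is a variant of the ellipsoid covering theorem of Dumer, Pinsker and Prelov (2004), and we follow their idea of grouping similar axes. Lemma 4 rests on the classical sphere-covering bound for quantization. Proposition 1 combines the likelihood encoder (Song, Cuff and Poor 2016) with the posterior covariance bound used in stochastic localization (Eldan 2020).

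## 6 Conclusion

Multiple moving averages reduce the worst-case regret of dynamic averaging only logarithmically, and for the square loss the constant is $1/(4e)$. Polynomial gains require a different summary, or a different use of the averages. The sharp regret constant remains open for the hinge loss, and for the class of all smooth losses, where our bounds differ by a factor of two.

# Appendix

We use two standard facts. First, for $\delta\le1$ the unit ball and the unit sphere of $\mathbb R^m$ contain $\delta$-nets of size at most $(3/\delta)^m$. Second (Zinkevich 2003), on a closed convex set containing $u_1=0$, the iterates $u_{j+1}=\operatorname{Proj}(u_j-\eta g_j)$ satisfy, for any vectors $g_j$ and any $u$ in the set,
$$\sum_j\langle g_j,u_j-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_j\|g_j\|^2.\tag{3}$$

## A Proof of Lemma 1

**Lemma 3.** Let $S\ge3$, $q\in[1,2]$, and $A\succeq0$ with $\operatorname{tr}A^q\le S$. There is a set $\mathcal C$ with
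$$\ln|\mathcal C|\le\frac S{2eq}+O(\sqrt S\ln^2S)$$
such that every $x\in\mathbb B$ has some $o\in\mathcal C$ with $(x-o)^\top A(x-o)\le\|x\|^2+S^{-2}$.

*Proof.* Write $\|x\|_A^2=x^\top Ax$. Let $E$ be spanned by the eigenvectors with eigenvalues $a_i>1$. Then $\dim E\le S$ and $a_i\le S$. On $E^\perp$ we have $\|x\|_A\le\|x\|$, so it suffices to treat $x\in E$ with centers in $E$.

Group the eigenvectors into $r=O(\sqrt S\ln S)$ subspaces $E_j$, of dimensions $d_j\ge1$, so that the eigenvalues on $E_j$ lie in $(b_j/(1+S^{-1/2}),\,b_j]$. Choose independent uniform unit vectors $u_j\in E_j$ and let $U$ be their span.

Fix $x$ with components $x_j\in E_j$. We claim that
$$\Pr\big[\operatorname{dist}(x_j,\mathbb Ru_j)\le\|x_j\|/\sqrt{b_j}\big]\ge b_j^{-d_j/2}/d_j.$$
This is trivial if $d_j=1$ or $x_j=0$. Otherwise let $\omega_d$ be the volume of the unit $d$-ball. The event consists of two caps, each with area at least that of its base, $\omega_{d_j-1}b_j^{-(d_j-1)/2}$. The sphere has area $d_j\omega_{d_j}\le2d_j\omega_{d_j-1}$, and the claim follows.

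If all $r$ events occur, then $\|x-\operatorname{Proj}_Ux\|_A\le\|x\|$. This has probability at least $p_0=\prod_jb_j^{-d_j/2}/d_j$. Using $\ln a\le a^q/(eq)$,
$$\ln\frac1{p_0}\le\frac12\sum_i\ln a_i+\frac{\sqrt S}2+r\ln S\le\frac S{2eq}+O(\sqrt S\ln^2S).$$

Let $\mathcal N$ be a $\delta$-net of the unit ball of $E$, with $\delta=S^{-3}/10$. By a union bound, some family of $\lceil(1+\ln|\mathcal N|)/p_0\rceil$ subspaces $U$ contains a successful one for each point of $\mathcal N$. Let $\mathcal C$ be the union of $\delta$-nets of their unit balls. Each such net has at most $(3/\delta)^r$ points, which gives the size bound.

Passing from $x$ to $\mathcal N$, then to $U$, then to $\mathcal C$ gives $\|x-o\|_A\le\|x\|+3\sqrt S\delta$. Squaring completes the proof. ∎

Choose $S=(1-o(1))\,2eq\ln k$ so that $|\mathcal C|\le k/(3J)$. We use repeatedly that the mean of a cell minimizes the expectation of $\|x-o\|_A^2$ over $o$ when $A\succeq0$.

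**Covariance game.** Apply Lemma 3 with $A=S^{1/q}Z$. Assign $x$ to the first center that serves $(x-c)/2$. Then $S^{1/q}\langle Z,\Delta\rangle\le\mathbb E\|x-c\|^2+4S^{-2}$, as required.

**Regret game.** Take $q=2$, so $S=(1-o(1))\,4e\ln k$. Write $Z=\sum_l\alpha_l\zeta_l\zeta_l^\top$ as a finite convex combination with $\zeta_l=(w_l,v_l,b_l)$. Let $W$ and $V$ have columns $\sqrt{\alpha_l}\,w_l$ and $\sqrt{\alpha_l}\,v_l$. Put
$$A=WV^\top+VW^\top,\qquad Q=I/S+VV^\top,\qquad \psi(x)=\sum_l\alpha_l(\langle v_l,x\rangle-b_l)^2.$$
By (2), $\langle Z,Y\rangle=\operatorname{tr}(A\Delta)-\mathbb E\psi(x)$.

The matrix $F=\begin{pmatrix}S^{-1/2}I\\V^\top\end{pmatrix}Q^{-1/2}$ satisfies $F^\top F=I$, and
$$Q^{-1/2}AQ^{-1/2}=\sqrt S\,F^\top\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}F.$$
The positive eigenvalues of the block matrix are the nonzero singular values of $W$. By Cauchy interlacing, the positive part $A'$ of $Q^{-1/2}AQ^{-1/2}$ therefore satisfies $\operatorname{tr}A'^2\le S\|W\|_2^2\le S$.

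The function $h(x)=\|x-c\|^2/S+\psi(x)$ is a nonnegative quadratic with quadratic part $Q$, and $h\le25$ on $\mathbb B$. Let $x_0$ minimize $h$ over $\mathbb R^D$, and put $\tilde x=Q^{1/2}(x-x_0)/5$. Then $25\|\tilde x\|^2=h(x)-h(x_0)\le h(x)$, so $\tilde x\in\mathbb B$.

Apply Lemma 3 to $A'$, and assign $x$ to the first center $o(x)$ that serves $\tilde x$. Then
$$\operatorname{tr}(A\Delta)\le25\,\mathbb E\big\|\tilde x-\mathbb E[\tilde x\mid\text{cell}]\big\|_{A'}^2\le25\,\mathbb E\|\tilde x-o(x)\|_{A'}^2\le\mathbb Eh(x)+25S^{-2}.$$
Subtracting $\mathbb E\psi(x)$ gives $\langle Z,Y\rangle\le S^{-1}\big(\mathbb E\|x-c\|^2+25/S\big)$. ∎

## B Proofs of Lemma 2, Theorem 1(a) and Corollary 1

**Proof of Lemma 2.** Consider one class when it has $n$ examples and $j\le J$ closed blocks. Let block $l$ have mean $\mu_l$, payoff $Y^{(l)}$, and parameters $Z_l,c_l$. By (3) and the sketch bound, every $Z\in\mathcal K$ satisfies
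$$\sum_{l\le j}\langle Z,Y^{(l)}\rangle\le\sum_{l\le j}\langle Z_l,Y^{(l)}\rangle+O(\sqrt J).$$

The running-mean identity $\sum_{l\le j}\|\mu_l-c_{j+1}\|^2=\sum_{l\le j}(1-1/l)\|\mu_l-c_l\|^2$ and Assumption 3 give
$$\sum_{l\le j}\operatorname{avg}_{x\in\text{block }l}\|x-c_l\|^2\le j\Gamma+\sum_{l\le j}\frac{\|\mu_l-c_l\|^2}l\le j\Gamma+O(\ln J).$$

Apply Lemma 1 to each closed block. The matrix $nY$ is additive over blocks, and the open block contributes $O(N)$. Since $N\le2T/J$,
$$n\langle Z,Y\rangle\le n\kappa(\Gamma+o(1))+O(T/\sqrt J).$$
Divide by $t-1$ and use also the trivial bound $\langle Z,Y\rangle=O(1)$. This yields
$$\pi_t\max_Z\langle Z,Y_t\rangle\le\pi_t\kappa(\Gamma+o(1))+O\Big(\min\Big\{1,\frac T{(t-1)\sqrt J}\Big\}\Big).$$
The last terms sum to $O(T\ln J/\sqrt J)=o(T/\ln k)$, which is $o(\kappa T)$. ∎

**Proof of Theorem 1(a).** For the square loss, $L_t(w)=\bar L_t(w)+\pi_tw^\top\Delta_tw$. Fix $u\in\mathbb B$, and put $w=w_{t-1}$, $v=w-u$ and $\zeta=(w,v,\langle v,x_t\rangle)$. Because $L_t$ is quadratic,
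$$\begin{aligned}L_t(w)-L_t(u)&=\langle\nabla L_t(w),v\rangle-\pi_t\operatorname{avg}_{i\in I_t}\langle v,x_i-x_t\rangle^2\\&=\langle\nabla\bar L_t(w),v\rangle+\pi_t\,\zeta^\top Y_t\zeta.\end{aligned}$$
By (3), the first terms sum to $O(\sqrt T)=o(T/\ln k)$. Since $\zeta\zeta^\top\in\mathcal K$, Lemma 2 bounds the sum of the second terms. ∎

**Proof of Corollary 1.** Jensen's inequality gives $\bar L_t\le L_t$. Hence $\mathcal R_T$ is at most $\bar{\mathcal R}_T=O(\sqrt T)$ plus the total gap.

In the smooth case, expand $\phi$ around each average. The linear terms cancel, so the gap in round $t$ is at most $\frac M2\pi_t\|\Delta_t\|_\infty$. If $\phi$ is $G$-Lipschitz, the gap is at most $G\pi_t\|\Delta_t\|_\infty^{1/2}$. Lemma 2 gives $\sum_t\pi_t\|\Delta_t\|_\infty\le(\Gamma\Pi_T+o(T))/(2e\ln k)$. This proves the first claim, and Cauchy–Schwarz gives the second. ∎

## C Proof of Theorem 2

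**Lemma 4.** Let $m\ge50$, and let $n\ge km^5$ be a multiple of $2m$. There is a centrally symmetric family of unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^m$ with second moment $I/m$ such that:

(i) every $k$-summary has $\operatorname{tr}\Delta\ge k^{-2/(m-2)}-5/m$;

(ii) $\operatorname{avg}_i|\langle v,\xi_i\rangle|\ge\|v\|/(2\sqrt m)$ for all $v$.

*Proof.* For a tuple $u=(u_1,\dots,u_k)$ of unit vectors, let $F_u(\xi)=1-\max_a\langle\xi,u_a\rangle^2$. This is the squared distance from a unit vector $\xi$ to the nearest line $\mathbb Ru_a$. Taking lines through the averages shows that $\operatorname{tr}\Delta\ge\min_u\operatorname{avg}_iF_u(\xi_i)$.

Let $\xi$ be uniform on the sphere and put $\alpha=(m-2)/2$. Its squared distance from a fixed two-dimensional subspace has law $\operatorname{Beta}(\alpha,1)$. Hence $\Pr[F_u(\xi)\le s]\le ks^\alpha$, and
$$\mathbb EF_u(\xi)\ge\int_0^{k^{-1/\alpha}}(1-ks^\alpha)\,ds=k^{-1/\alpha}(1-2/m).$$
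Writing a standard Gaussian vector as its length times $\xi$ also gives $\mathbb E|\langle v,\xi\rangle|\ge\sqrt{2/(\pi m)}$ for unit $v$.

Take the union of $n/(2m)\ge km^4/2$ independent uniformly random rotations of $\{\pm e_1,\dots,\pm e_m\}$. It is symmetric and has second moment $I/m$. For fixed $u$ or $v$, Hoeffding's inequality shows that the empirical mean falls more than $1/m$ below its expectation with probability at most $e^{-km^2}$.

Since $2(3m)^{mk}e^{-km^2}<1$, some outcome has no such deviation for any $u_a$ and $v$ in a $1/m$-net of the sphere. Rounding to the net changes $F_u$ by at most $2/m$ and $|\langle v,\xi\rangle|$ by at most $1/m$. This gives (i). It also gives (ii), because $\sqrt{2/(\pi m)}-2/m\ge1/(2\sqrt m)$ for $m\ge50$. ∎

**Lower bound.** Let $X$ be uniform on this family, with $m=\lceil2q\ln k\rceil+2$. By Hölder's inequality, every partition into at most $k$ cells has
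$$\|\Delta\|_p\ge m^{-1/q}\operatorname{tr}\Delta\ge m^{-1/q}\big(e^{-1/q}-5/m\big)=(1-o(1))(2eq\ln k)^{-1/q}.$$

**Upper bound.** Give each atom of mass greater than $1/J$ its own cell. Split the rest of $\mathbb B$ into at most $J+1$ Borel blocks, of masses $\alpha_l\le2/J$. Starting from $Z_1=0$, partition block $l$ by $\mathcal P(Z_l,0)$ from the covariance game. Let $\Delta^{(l)}$ be the lost covariance of $X$ conditioned on that block, and set
$$Z_{l+1}=\operatorname{Proj}_{\mathcal K}\big(Z_l+\sqrt J\,\alpha_l\Delta^{(l)}\big).$$
There are at most $J+(J+1)k/(3J)\le k$ cells, and the total lost covariance is $\Delta=\sum_l\alpha_l\Delta^{(l)}$. By (3) and Lemma 1,
$$\|\Delta\|_p\le\sum_l\alpha_l\langle Z_l,\Delta^{(l)}\rangle+O(J^{-1/2})\le(1+o(1))\kappa.\qquad∎$$

## D Proof of Theorem 3

Each stream consists of $n\in[T/3,T/2]$ negative examples followed by positive examples. The first phase has zero loss, and $\Pi_T\ge n\ln(T/n)\ge T/3$. The summary of the negatives is fixed before any positive is seen. We choose the positives at random, independently of the learner, so a bound in expectation implies the same bound for some fixed stream.

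In (a) and (b) we have $m=O(\ln k)$. Since $T\ge k\ln^6k$, we can choose $n$ to satisfy Lemma 4.

**(a)** Let $m=\lceil4\ln k\rceil+2$ and $r=1-\lambda e^{-1/2}>0.39$. The negatives are $\sqrt\Gamma\,\xi_i$. Every positive equals $(r\Gamma/m)\theta$, where $\theta$ is uniform on $\{\pm m^{-1/2}\}^m$. Assumption 3 holds. We replace each model by its projection onto $\mathbb R^m$, which changes no loss.

Let $\Delta$ be the lost covariance of the unscaled points $\xi_i$, and put $H=I-\lambda m\Delta$. By (1) and Lemma 4, $0\preceq H\preceq I$ and $\operatorname{tr}H/m\le r+5/m$. Up to an additive term in $[0,m^{-2}]$, the true and blended losses, divided by $\pi_t$, are
$$1+\frac\Gamma m\big(\|w-r\theta\|^2-r^2\big)\qquad\text{and}\qquad1+\frac\Gamma mf(w),\tag{4}$$
where $f(w)=w^\top Hw-2r\langle w,\theta\rangle$. The hypothesis on the learner therefore gives
$$\mathbb E\sum_t\pi_t\big(f(w_{t-1})-\min_{\mathbb B}f\big)=o(T).\tag{5}$$

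Fix $\delta\in(0,1-r)$. Given $H$, the variable $\theta^\top H\theta$ has mean $\operatorname{tr}H/m$ and variance at most $2/m$. So the event $\mathcal E=\{\theta^\top H\theta\le r+\delta/20\}$ has probability $1-o(1)$.

Suppose $\mathcal E$ holds and $\|w\|\le1-\delta$. Put $g=Hw-r\theta=\frac12\nabla f(w)$. Then
$$\begin{aligned}0\le(w-\theta)^\top H(w-\theta)&=\langle g,w-2\theta\rangle+r\langle\theta,w\rangle-2r+\theta^\top H\theta\\&\le3\|g\|-r\delta+\delta/20.\end{aligned}$$
Thus $\|g\|\ge\delta/10$. A step of length $\delta/10$ along $-g$ stays in $\mathbb B$ and lowers $f$ by at least $\delta^2/100$.

By (5), the rounds with $\|w_{t-1}\|\le1-\delta$ consequently have expected total weight $o(T)$. In all other rounds, $\|w_{t-1}-r\theta\|\ge1-r-\delta$. Comparing with $r\theta$ in (4),
$$\mathbb E\mathcal R_T\ge\frac\Gamma m\big(\lambda e^{-1/2}-\delta\big)^2\big(\Pi_T-o(T)\big)-\frac T{m^2}.$$
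As $\delta$ is arbitrary and $m\sim4\ln k$, the claim follows.

**(b)** Let $m=\lceil200\ln k\rceil+2$ and $\varepsilon=1/(8\sqrt m)$. Draw $\theta$ as above, and let $e_0$ be a unit vector orthogonal to $\mathbb R^m$. The negatives are the $\xi_i$. The positives are $\frac45\sigma_te_0+\varepsilon\theta$, with independent signs satisfying $\Pr[\sigma_t=1]=2/3$.

For large $k$, Lemma 4(i) gives $\sum_a\frac{n_a}n\|\bar\xi_a\|^2\le1/100+5/m\le1/64$. By Cauchy–Schwarz,
$$\mathbb E_\theta\sum_a\frac{n_a}n|\langle\theta,\bar\xi_a\rangle|\le\varepsilon.\tag{6}$$

Write the relevant part of a model as $w=\frac58se_0+\frac12v$ with $v\in\mathbb R^m$, and put $h(\xi)=1-\varepsilon\langle v,\theta\rangle+\langle v,\xi\rangle$. Its loss against $\xi$, in expectation over $\sigma_t$, is
$$\tfrac23(h-s)_++\tfrac13(h+s)_+\ge\tfrac23h+\tfrac13|h-s|,$$
with equality when $h+s\ge0$.

The mean of $h$ is $1-\varepsilon\langle v,\theta\rangle$, both over the negatives and over their averages. Over the negatives, symmetry and Lemma 4(ii) give $\operatorname{avg}|h-s|\ge4\varepsilon\|v\|$. Hence every model satisfies $\mathbb E_{\sigma_t}[L_t+\bar L_t]\ge\frac43\pi_t$.

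The model $(s,v)=(1,0)$ has expected true loss $\frac23\pi_t$. By (6), the model $(s,v)=(1-\varepsilon,\theta)$ has expected averaged loss at most $(\frac23-\frac\varepsilon3)\pi_t$. Both lie in $\mathbb B$. Therefore $\mathbb E[\mathcal R_T+\bar{\mathcal R}_T]\ge\varepsilon\Pi_T/3$, which proves (b).

**(c)** Let $m=\lceil24\ln k\rceil$ and use the inputs $\sigma/\sqrt m$ with $\sigma\in\{\pm1\}^m$. On these inputs the kernel equals $\prod_j(1-b+b\sigma_j\sigma_j')$, where $1-2b=e^{-2/m}$. Expanding the product shows that $\tau\sigma_j$ is a coordinate of the feature map, where $\tau^2=b(1-b)^{m-1}\sim1/(em)$. So it is the score function of a unit-norm model.

The negatives list every vertex equally often, which is possible because $T\ge k^{17}\ge6\cdot2^m$ for large $k$. Choose $j$ uniformly, and draw the positives independently with density $1+\tau\sigma_j$ relative to the uniform law.

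Let $f$ be the score function of a model, centered under the uniform law; centering changes no loss. Put $a=\mathbb E[f\sigma_j]$ and $V=\mathbb Ef^2\ge a^2$, and let $\bar V\ge0$ be the mean square of $f$ over the averages. The expected true and averaged losses, divided by $\pi_t$, are
$$1-2\tau a+\mathbb E_+f^2+V\qquad\text{and}\qquad1-2\tau a+\mathbb E_+f^2+\bar V.$$
Here $\mathbb E_+$ refers to the positives, and $\mathbb E_+f^2\ge(1-\tau)V$. The sum of the two losses is thus at least
$$2-4\tau a+(3-2\tau)a^2\ge2-\frac{4\tau^2}{3-2\tau}.$$

Let $\bar\sigma_l$ be the mean of $\sigma$ in cell $l$. Jensen's inequality gives $e^{\langle u,\bar\sigma_l\rangle}\le(n/n_l)e^{\|u\|^2/2}$ for all $u$. Taking $u=\bar\sigma_l$ yields $\|\bar\sigma_l\|^2\le2\ln(n/n_l)$, and so $\sum_l\frac{n_l}n\|\bar\sigma_l\|^2\le2\ln k\le m/12$.

On average over $j$, the score $\tau\sigma_j$ therefore has averaged loss at most $1-\frac{11}{12}\tau^2$ per unit weight. The score $\tau\sigma_j/2$ has true loss $1-\frac12\tau^2$. Hence
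$$\mathbb E[\mathcal R_T+\bar{\mathcal R}_T]\ge\tau^2\Big(\frac{17}{12}-\frac4{3-2\tau}\Big)\Pi_T=\Omega(T/\ln k).\qquad∎$$

## E Proof of Proposition 1

Let $X$ be uniform on the given points, let $G\sim N(0,I)$ be independent of $X$, and put
$$c(g)=\mathbb E[X\mid\beta X+G=g],\qquad R(x,g)=(x-c(g))(x-c(g))^\top,$$
$$\Lambda(x,g)=e^{\beta\langle g,x\rangle-\beta^2\|x\|^2/2}.$$
Then $\|R\|_2\le4$, and $\Lambda(x,\cdot)$ is the density of $\beta x+G$ relative to $G$. So $\mathbb E[\Lambda(X,G)R(X,G)]$ is the error covariance of the posterior mean. It is at most $\beta^{-2}I$, the error covariance of the estimator $X+G/\beta$.

The weights are $\rho_a(x)=\Lambda(x,g_a)/(k\bar\Lambda(x))$, where $\bar\Lambda(x)=\frac1k\sum_a\Lambda(x,g_a)$. Since means minimize scatter,
$$\Delta\preceq\mathbb E_X\sum_a\rho_a(X)R(X,g_a).$$
Replacing $\rho_a$ by $\Lambda(\cdot,g_a)/k$ changes the right side by at most $4\,\mathbb E_X|1-\bar\Lambda(X)|$ in norm.

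For iid vectors $V_a$ in a Euclidean space and $s\in[1,2]$, symmetrization gives
$$\mathbb E\Big\|\frac1k\sum_aV_a-\mathbb EV_1\Big\|\le\frac2k\,\mathbb E\Big(\sum_a\|V_a\|^2\Big)^{1/2}\le2\big(k^{1-s}\,\mathbb E\|V_1\|^s\big)^{1/s}.$$
Take $s=1+\delta$ with $\delta=(\ln k)^{-1/4}$. Then $k^{1-s}\,\mathbb E\Lambda^s\le k^{-\delta}e^{s\delta\beta^2/2}=k^{-\delta^3}$. Applying the inequality to $\Lambda$ and to $\Lambda R$ for each fixed $x$ gives
$$\mathbb E\|\Delta\|_\infty\le\beta^{-2}+O(k^{-\delta^3/2})=\frac{1+o(1)}{2\ln k}.\qquad∎$$
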